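# The Value of Unlabeled Data Sharing under Kernel Function Approximation in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward labels are often the expensive part of an offline reinforcement learning (RL) dataset. Lai, Chang and Wu proposed supplementing them with unlabeled trajectories in kernel MDPs. We determine how many labels any such method can save. For every kernel and every family of dynamics and behavior policies, with data collected from the evaluation state, the saving is at most a factor $\min\{d,\log|\mathcal A|\}$. Here $d$ is the effective dimension, $\mathcal A$ is the action set, and we ignore logarithms of the sample size and powers of the horizon and norm bound. In particular, with finitely many actions or a Matérn kernel, unlabeled data cannot improve the exponent of a learning rate $N^{-\alpha}$, $\alpha\le1/2$. A three-step linear MDP attains the factor, and there unlabeled data reduce the number of labels to nearly its square root. For arbitrary action sets we also find the largest possible change of exponent.

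## 1 Introduction

Offline RL learns a policy from logged trajectories. States and actions are usually cheap to record, while rewards may need an annotator. This motivates *data sharing*, which combines $N_1$ labeled trajectories with $N_2$ unlabeled ones.

Yu et al. (2022) give the unlabeled data zero reward, and Hu et al. (2023) use a pessimistic reward estimate in linear MDPs. Lai et al. (2025) extend the latter method to a reproducing kernel Hilbert space (RKHS). For a kernel of rank $d$, horizon $H$ and well-explored data, their bound is $\tilde O(H\sqrt{d/N_1}+H^{5/2}\sqrt{d/N_2})$. The two terms decay at the same rate, so the predicted benefit is a power of $H$. An upper bound, however, cannot tell us whether another algorithm, kernel or logging policy would gain much more.

*In a kernel MDP, how many reward labels can unlabeled trajectories replace?*

We compare minimax risks with and without unlabeled data, separately for every family of environments. Our contributions are as follows.

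- **A lower bound for all data sharing methods.** A learner with $n$ labels and unlimited unlabeled data does essentially no better than a learner with about $n\min\{d,\log|\mathcal A|\}$ labels and no other data (Theorem 4.2). The bound by $\log|\mathcal A|$ is our main technical result. It needs no eigenvalue decay and no bound on the state space.
- **An example attaining it.** In a linear MDP with $H=3$, unlabeled data save this factor up to logarithms. The number of labels falls from $\tilde\Omega(n^2)$ to $n$ (Theorem 5.2).
- **The exact effect on rates.** Suppose the effective dimension grows as $n^\gamma$ and the risk with known dynamics is $O(n^{-\alpha})$, where $\alpha<1/2$. Then labeled data alone achieve the exponent $\alpha'=\alpha/(1+\gamma(1-2\alpha))$ (Theorem 4.4). This is sharp: one family has risk $\tilde\Theta(N_1^{-\alpha}+(N_1+N_2)^{-\alpha'})$ (Theorem 5.3).

## 2 Related Works

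Table 1 compares the results. Our proofs do not use the guarantees of Hu et al. or Lai et al.

**Table 1.** Bounds for data sharing. The last three rows omit logarithms and the dependence on the horizon and norm bound.

| Work | Setting | Conclusion | Type |
|---|---|---|---|
| Lai et al. (2025) | rank $d$, well-explored data | suboptimality $\tilde O(H\sqrt{d/N_1}+H^{5/2}\sqrt{d/N_2})$ | one algorithm |
| This work | any kernel and family | label saving at most $d$ | all algorithms, attained |
| This work | $A$ actions, data start at $s_0$ | label saving at most $\log A$ | all algorithms, attained |
| This work | effective dimension $n^\gamma$ | exponent improves at most from $\alpha'$ to $\alpha$ | all algorithms, attained |

### 2.1 Reinforcement Learning with Kernels

The closest earlier work is Long and Han (2021), who study known and unknown dynamics with a simulator. Their lower bound is a two-point argument, and their upper bounds pass through the $L^2$ error of regression. Our inequality (1) and Theorem 4.2(a) adapt this approach to offline data. That route loses the effective dimension, which Theorem 4.2(b) avoids.

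Maiti et al. (2026) and Chandak et al. (2026) prove Gaussian-width lower bounds for fixed-design linear bandits with an unrestricted parameter. Our rewards have bounded norm, and we use a multiscale argument in place of their Gaussian prior.

### 2.2 The Value of Unlabeled Data

Ben-David et al. (2008) asked how much it helps to know the marginal distribution in classification. Darnstädt et al. (2013) and Golovnev et al. (2019) bound and attain the saving for finite classes. Göpfert et al. (2019) study changes of rate, and Dughmi and Pour (2026) find a quadratic gap for certifiable rates.

Our example uses the idea of Golovnev et al. of hiding one frequent coordinate among many rare ones. RL adds a difficulty that classification lacks. The loss at step $h$ depends on all earlier unknown transitions, so errors in learning it can compound.

## 3 Background

### 3.1 Episodic Markov Decision Process

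An episodic MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$, transitions $\mathcal P_h$ and mean rewards $r_h$. Write $z=(s,a)$ and $\mathbb P_hV(z)=\int V\,d\mathcal P_h(\cdot\mid z)$. Policies are Markov and are evaluated from a known state $s_0$. We write $\mathbb E_\pi$ for expectation from $s_0$ and $\operatorname{SubOpt}(\pi)=V_1^*(s_0)-V_1^\pi(s_0)$.

We assume that maxima over actions are attained, and we suppress questions of measurability. The letters $c,C$ denote absolute positive constants.

### 3.2 Assumption of Offline Data

An *environment* $e=(\rho^{\rm b},\pi^{\rm b},\mathcal P)$ consists of the initial distribution of the data, the behavior policy and the transitions. The learner sees $N_1+N_2$ independent trajectories $(z_h^\tau)_{h\le H}$. The first $N_1$ carry labels $r_h^\tau=r_h(z_h^\tau)+\varepsilon_h^\tau$, with independent standard Gaussian noise. Let $\nu_h$ be the law of $z_h^\tau$.

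### 3.3 Reproducing Kernel Hilbert Space

Let $\mathcal H_k$ be a separable RKHS on $\mathcal S\times\mathcal A$, with norm $\|\cdot\|$ and feature map $\phi$ satisfying $\|\phi(z)\|\le1$.

**Assumption 3.1.** The rewards satisfy $\|r_h\|\le1$. For some $R\ge1$, we have $\|\mathbb P_hV\|\le R\|V\|_\infty$ for all bounded $V$ and all $h<H$.

Assumption 3.2 of Lai et al. implies the second condition with $R=2R_Q$: apply it to the positive and negative parts of $V$, rescaled, and subtract. The substitution $r\mapsto(1+r)/2$ gives rewards in $[0,1]$, as in their paper.

Fix any family $\mathcal F$ of environments satisfying Assumption 3.1. Define
$$\mathfrak M(N_1,N_2)=\inf_{\hat\pi}\sup_{e\in\mathcal F}\sup_{r}\mathbb E\operatorname{SubOpt}(\hat\pi),$$
where the infimum is over randomized algorithms and each $r_h$ ranges over the unit ball. Let $\mathfrak M(n,\infty)$ be this risk with $n$ labeled trajectories when the learner is told $e$. Such a learner can simulate unlabeled data, so $\mathfrak M(n,N_2)\ge\mathfrak M(n,\infty)$.

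Put $\Sigma_h=\mathbb E_{\nu_h}[\phi\otimes\phi]$ and $\|f\|_{\nu_h}^2=\langle f,\Sigma_hf\rangle$. We use three quantities.

- The effective dimension is $d(n)=\sup_{e,h}\operatorname{tr}\big(n\Sigma_h(I+n\Sigma_h)^{-1}\big)$. It is at most $n$.
- The action count $A_n$ is the least size of a set $\mathcal A_0\subset\mathcal A$ with $\min_{a'\in\mathcal A_0}\|\phi(s,a)-\phi(s,a')\|\le n^{-1/2}$ for all $s,a$. It is at most $|\mathcal A|$.
- The start mismatch is $\omega(n)=\max\big\{n^{-1/2},\ \sup_{e,h}\inf_\pi\|(I+n\Sigma_h)^{-1/2}\mathbb E_\pi\phi(z_h)\|\big\}$.

If $\rho^{\rm b}(\{s_0\})\ge p_0$ throughout $\mathcal F$, then taking $\pi=\pi^{\rm b}$ gives $\omega(n)\le(p_0n)^{-1/2}$. In particular, $\omega(n)=n^{-1/2}$ when the data start at $s_0$, however poorly they explore.

## 4 Limits of Unsupervised Data Sharing

The argument has two parts. We first extract a structural property of the environment from the existence of a good learner that knows it. We then show that a learner with labeled data alone can exploit this property.

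### 4.1 Reward Estimation with Known Dynamics

An error $f$ at step $h$ affects decisions through the seminorm
$$|f|_h=\sup_{\pi,\pi'}\big(\mathbb E_\pi f(z_h)-\mathbb E_{\pi'}f(z_h)\big).$$

**Proposition 4.1.** Fix $e\in\mathcal F$, a step $h$, $n\ge2$ and $\epsilon>\mathfrak M(n,\infty)$. Put $\|f\|_j^2=\|f\|^2+4^{-j}n\|f\|_{\nu_h}^2$ and $j_n=\lceil\log_4n\rceil$. For all $f\in\mathcal H_k$,
$$|f|_h\le30\,\epsilon\,\|f\|_0.\tag{1}$$
Moreover, there are random vectors $Y_1,\dots,Y_{j_n}\in\mathcal H_k$ such that, for all $f$, $|\langle Y_j,f\rangle|\le\|f\|_j$ and
$$|f|_h\le C\epsilon\Big(\|f\|+\sum_{j=1}^{j_n}\|\langle Y_j,f\rangle\|_{L^{4^j}}\Big).\tag{2}$$

*Proof.* See Appendix B.1. ∎

The sensitivity of $Y_j$ to noise decreases as $2^{-j}$, while Gaussian moments of order $4^j$ increase as $2^j$. Each term of (2) can therefore be controlled with about $n$ samples, in any dimension.

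### 4.2 Theoretical Analysis

**Theorem 4.2.** Under Assumption 3.1, let $n,N\ge2$ and $0\le N_2\le\infty$.

(a) If $N\ge CHn\,(d(n)+\log N)$, then
$$\mathfrak M(n,N_2)\ge\frac{\mathfrak M(N,0)}{CRH^2}-\frac1n.$$

(b) If $N\ge CR^2H^2\,n\log(NA_n)\log^2N$, then
$$\mathfrak M(n,N_2)\ge\frac{\mathfrak M(N,0)}{CR^2H^2\log n}-\omega(n).$$

*Proof.* See Appendices B.2 and B.3. ∎

The algorithm behind part (b) does not split the data, and its guarantee contains no information gain.

**Corollary 4.3 (No change of exponent).** Fix $H$ and $R$, and suppose $\mathfrak M(n,\infty)=O(n^{-\alpha})$ with $0<\alpha\le1/2$. Then $\mathfrak M(N,0)=\tilde O(N^{-\alpha})$ in either of the following cases.

1. The effective dimension $d(n)$ is polylogarithmic.
2. The data start at $s_0$, and either $\mathcal A$ is finite, or $\mathcal A$ is a bounded Euclidean set on which $\phi(s,\cdot)$ is Hölder continuous uniformly in $s$.

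*Proof.* In the second case $\log A_n=O(\log n)$. In both cases apply Theorem 4.2 with $n=N/\operatorname{polylog}N$. ∎

The second case includes every Matérn kernel. Outside these cases the exponent can change, by at most the following amount.

**Theorem 4.4.** Fix $H$, $R$, $\alpha\in(0,1/2)$ and $\gamma\in(0,1]$. If $\mathfrak M(n,\infty)=O(n^{-\alpha})$ and $d(n)=O(n^\gamma)$, then
$$\mathfrak M(N,0)=O(N^{-\alpha'}\log N),\qquad\alpha'=\frac{\alpha}{1+\gamma(1-2\alpha)}.$$

*Proof.* See Appendix B.4. ∎

**Remark 4.5.** The choice $\gamma=1$ is valid for every kernel and gives $\alpha'=\alpha/(2-2\alpha)$. The implicit constant in Theorem 4.4, unlike the factors in Theorem 4.2, is exponential in $H$.

## 5 Examples

### 5.1 A Planted Menu

Take integers $D\ge2$, $M$ and $n_0$, and a number $t$, such that
$$24\log D\le\log M\le D/32,\qquad n_0\ge D,\qquad 1/n_0\le t\le1.$$
Put $\kappa=\sqrt{8\log M/D}\le1/2$. Lemma C.5 gives vectors $u_1,\dots,u_M\in\{\pm D^{-1/2}\}^D$ with two properties. Distinct vectors have inner product at most $\kappa$. For every $\|\theta\|_2\le1$, fewer than $D$ of them satisfy $\langle\theta,u_a\rangle>\kappa$.

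The actions are $0,\dots,M$. The states are $s_0$, a *gate*, the *menus* $S\subset[M]$, and the $2D$ *probes* $\pm\sqrt{D/n_0}\,e_i\in\mathbb R^D$. Let $\chi$ be the indicator of the pair $(\text{gate},1)$. Set $\psi(S,a)=u_a$ when $a\in S$, set $\psi(x,a)=x$ at a probe $x$, and set $\psi=0$ elsewhere. The feature map is $\phi=(1,\chi,\psi)/\sqrt2$.

There is one environment for each $v\in[M]$. It has $H=3$, and its data start at $s_0$.

- At step 1, the process moves to the gate with probability $t$ and to $s_0$ otherwise.
- At step 2, the pair $(\text{gate},1)$ leads to a random menu. This menu contains $v$, and contains each other index independently with probability $D^{-2}$. Every other pair leads to a uniformly random probe.
- The behavior policy plays $1$ at the gate with probability $1/(tn_0)$. Otherwise it plays $0$.

A logged trajectory thus sees a menu with probability $1/n_0$. Each $\mathbb P_hV$ has the form $c_0+(c_1-c_0)\chi$ with $|c_i|\le\|V\|_\infty$, so Assumption 3.1 holds with $R=4$.

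Unlabeled trajectories reveal that $v$ is the only action reliably on the menu. The labels then have to estimate the reward of one action instead of $M$.

**Proposition 5.1.** For this family, with $N=N_1+N_2$:

1. $\mathfrak M(n,\infty)\le Ct\min\{1,\ \sqrt{n_0/n}+\kappa,\ \sqrt{n_0\log M/n}\}$.
2. $\mathfrak M(N_1,N_2)\le\mathfrak M(N_1,\infty)+CtMe^{-N/(2n_0)}$.
3. $\mathfrak M(N_1,N_2)\ge t/8$ whenever $N\le n_0\log M/(24\log D)$.

*Proof.* See Appendix B.5. ∎

### 5.2 Sharpness of the Bounds

**Theorem 5.2.** Let $\ell\ge C$ be an integer and let $\epsilon\in[1/\ell,1]$. There are $n\asymp\ell/\epsilon^4$ and a family of linear MDPs with $H=3$, $R=4$, $2^\ell+1$ actions, dimension at most $C\ell/\epsilon^2$ and data starting at $s_0$, such that
$$\mathfrak M(n,N_2)\le\epsilon\quad\text{if }N_2\ge Cn\ell,$$
$$\mathfrak M(N_1,N_2)\ge\tfrac18\quad\text{if }N_1+N_2\le c\,\epsilon^2n\ell/\log\ell.$$

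For a small fixed $\epsilon$, this separates $n$ labels from $\Omega(n^2/\log n)$ labels. For $\epsilon=\log^{-2}\ell$, the gap in accuracy exceeds the slack in Theorem 4.2. The dimension, $\log|\mathcal A|$ and the saving are then all $\tilde\Theta(\ell)$. Hence the factors $d(n)$ and $\log A_n$ in that theorem are optimal up to logarithms.

**Theorem 5.3.** For all $\alpha\in(0,1/2)$ and $\gamma\in(0,1]$, there is a single family on countable state and action spaces, with $H=3$, $R=4$, $d(n)=O(n^\gamma)$ and data starting at $s_0$, such that
$$\mathfrak M(n,\infty)=\Theta(n^{-\alpha}),\qquad\mathfrak M(N_1,N_2)=\tilde\Theta\big(N_1^{-\alpha}+(N_1+N_2)^{-\alpha'}\big).$$

*Proof of Theorems 5.2 and 5.3.* See Appendix B.6. ∎

For example, unlabeled data can improve the rate $N^{-1/6}$ to $N^{-1/4}$. By Theorem 4.4, they can never improve a smaller exponent to $1/4$.

## 6 Conclusion

When data are collected from the evaluation state, a large saving in labels requires both a large effective dimension and exponentially many actions. For finite action sets and Hölder kernels, no refinement of data sharing gains more than logarithms and powers of $H$ and $R$, above the accuracy $n^{-1/2}$.

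We have not optimized those powers, so our results leave room for the gains in $H$ sought by Lai et al. Our risks are worst-case over the reward ball, and our algorithm for Theorem 4.2(b) is not computationally efficient. Comparisons for a fixed reward, and efficient algorithms, remain to be studied.

## A Value Iteration with Learned Seminorms

This is the algorithm for Theorem 4.2(b). It fits residuals in a suitably chosen seminorm, as polyhedral estimators do (Juditsky and Nemirovski, 2020). Here the right seminorm depends on the unknown dynamics, so a forward pass learns it first.

**Notation.** Fix $\mathcal A_0$ as in the definition of $A_n$. Put
$$K=N/n,\qquad L=\log(2NA_n+1),\qquad\mathsf Mf(s)=\max_{a\in\mathcal A_0}f(s,a).$$
Write $f(Z_h)=(f(z_h^\tau))_{\tau\le N}$ and $V(S_h)=(V(s_h^\tau))_{\tau\le N}$. Let $\|f\|_{S_h}=\max_{\tau,\,a\in\mathcal A_0}|f(s_h^\tau,a)|$, and let $\operatorname{clip}_t$ truncate to $[-t,t]$.

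For a seminorm $p$ on $\mathbb R^N$ and a standard Gaussian vector $\mathbf g$, define
$$\operatorname{rad}(p)=\sup_{\|u\|_2\le1}p(u),\qquad\operatorname{cost}(p)=\mathbb Ep(\mathbf g)+\sqrt L\operatorname{rad}(p).$$
Call $p$ *cheap* if $\operatorname{cost}(p)\le\sqrt{L/K}$. A cheap seminorm has $\operatorname{rad}(p)\le K^{-1/2}$.

The parameters are
$$\beta=C\big(\mathfrak M(n,\infty)+\omega(n)\big)\log n,\quad B=30R\beta,\quad\eta=\tfrac1{120},\quad\Gamma=40RH,\quad k_0=\lceil\Gamma^2\rceil.$$
They depend on $\mathcal F$ but not on the unknown $e$.

**Sparse seminorm.** Consider all vectors $y=\frac\Gamma{k_0}\sum_{i=1}^{k_0}\pm\phi(s_h^{\tau_i},a_i)$, with $a_i\in\mathcal A_0$, that satisfy
$$|\langle y,f\rangle|\le3\big(\|f\|+K^{-1/2}\|f(Z_h)\|_2\big)\quad\text{for all }f.\tag{3}$$
For each such $y$, Lemma C.1 gives $w_y$ with $\|w_y\|_2\le K^{-1/2}$ and
$$|\langle y,f\rangle|\le3\big(\|f\|+|\langle w_y,f(Z_h)\rangle|\big).$$
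Let $p_h^\circ(u)=\max_y|\langle w_y,u\rangle|$, or $0$ if there is no such $y$. There are at most $e^{k_0L}$ vectors $y$, so $\operatorname{cost}(p_h^\circ)\le C\sqrt{k_0L/K}$.

**Fitting.** Once $p_j$ is defined, $\operatorname{Fit}_j(u;t,\delta)$ returns any $g\in\mathcal H_k$ with
$$\|g\|\le Rt,\qquad\|g\|_\infty\le t,\qquad p_j(g(Z_j)-u)\le\delta.$$
It returns $0$ if there is none.

**Algorithm 1.**

*Forward pass.* For $h=1,\dots,H$:

1. Compute $\hat J_h(f)$ for every unit vector $f$. If $h=1$, put $\hat J_1(f)=\mathsf Mf(s_0)$. Otherwise put $t=\|f\|_{S_h}$ and $V_h=\operatorname{clip}_t\mathsf Mf$. For $j=h-1,\dots,1$, set
$$g_j=\operatorname{Fit}_j\big(V_{j+1}(S_{j+1});t,\delta_j\big),\qquad V_j=\mathsf Mg_j,$$
where $\delta_{h-1}=\eta$ and $\delta_j=Rt$ for $j<h-1$. Put $\hat J_h(f)=V_1(s_0)$.
2. Let $\operatorname{err}_h(f)=\frac52R\beta+4HRB\|f\|_{S_h}$. Choose a cheap $p_h'$ such that
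$$\hat J_h(f)-\operatorname{err}_h(f)\le\beta\big(p_h'(f(Z_h))+1\big)\quad\text{for all unit }f.\tag{4}$$
Take $p'_h=0$ if there is none.
3. Set $p_h=p_h'+p_h^\circ$.

*Backward pass.* Start from $\hat V_{H+1}=0$. For $h=H,\dots,1$, set
$$\hat Q_h=\operatorname{Fit}_h\big((r_h^\tau)_\tau+\hat V_{h+1}(S_{h+1});\,H-h+1,\,RH\big),\qquad\hat V_h=\mathsf M\hat Q_h.$$
Output the greedy policy over $\mathcal A_0$.

## B Proofs of the Main Results

### B.1 Proof of Proposition 4.1

Let $X=\{\mathbb E_\pi\phi(z_h):\pi\text{ a policy}\}$. Take an algorithm that knows $e$ and has risk at most $\epsilon$, and let $\hat x\in X$ correspond to its output. Let $P_f$ be the law of the experiment when $r_h=f$ and all other rewards vanish. Its suboptimality is
$$\operatorname{reg}_f=\sup_{x\in X}\langle x-\hat x,f\rangle.$$
We have $\operatorname{reg}_f+\operatorname{reg}_{-f}=|f|_h$ and $\operatorname{KL}(P_f\|P_{f'})=\frac n2\|f-f'\|_{\nu_h}^2$.

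If $\|f\|_0\le1$, the Bretagnolle–Huber inequality gives
$$2\epsilon\ge|f|_h\int\min(dP_f,dP_{-f})\ge\tfrac12e^{-2}|f|_h.$$
This proves (1).

Now let $j\ge1$ and $\|f\|_j\le1$. The event $G_f=\{\operatorname{reg}_f\le2\epsilon\}$ has $P_f(G_f)\ge1/2$. By data processing,
$$\tfrac12\log\frac1{P_0(G_f)}\le\operatorname{KL}(P_f\|P_0)+\log2,$$
so $P_0(G_f)\ge\frac14e^{-4^j}$. Let $W=\hat x-\hat x'$ be the difference of two independent outputs under $P_0$. Its law does not depend on $f$. Using $G_f$ for the first output and $G_{-f}$ for the second,
$$\Pr\big(\langle W,f\rangle\ge|f|_h-4\epsilon\big)\ge\tfrac1{16}e^{-2\cdot4^j}.\tag{5}$$

We construct seminorms $q_j$ with
$$|f|_h\le q_j(f)+30\epsilon\|f\|_j\quad\text{for all }f.\tag{6}$$
By (1), we can take $q_0=0$. Suppose $q_{j-1}$ is given. Since $W\in X-X$ and $\|f\|_{j-1}\le2\|f\|_j$,
$$|\langle W,f\rangle|\le q_{j-1}(f)+60\epsilon\|f\|_j.$$
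Lemma C.1 gives $W=W'+60\epsilon Y_j$, where $|\langle W',\cdot\rangle|\le q_{j-1}$ and $|\langle Y_j,\cdot\rangle|\le\|\cdot\|_j$.

For $\|f\|_j\le1$, on the event in (5) we have $60\epsilon\langle Y_j,f\rangle\ge|f|_h-4\epsilon-q_{j-1}(f)$. The $4^j$-th root of the probability in (5) is at least $1/15$. Hence
$$|f|_h\le q_{j-1}(f)+900\epsilon\|\langle Y_j,f\rangle\|_{L^{4^j}}+4\epsilon.$$
Let $q_j$ be the sum of the first two terms. Then (6) follows by homogeneity. Finally, $\|f\|_{j_n}\le\sqrt2\|f\|$, which gives (2). ∎

### B.2 Proof of Theorem 4.2(a)

Split the data into $H$ folds of size $m=\lfloor N/H\rfloor$. Working backwards, let $\hat Q_h$ be the least-squares fit to $r_h^\tau+\hat V_{h+1}(s_{h+1}^\tau)$ on fold $h$, over the class
$$\{g:\|g\|\le RH,\ \|g\|_\infty\le H-h+1\}.$$
Put $\hat V_h=\max_a\hat Q_h$ and output the greedy policy. The target $f_h=r_h+\mathbb P_h\hat V_{h+1}$ belongs to this class.

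Let $\hat\Sigma$ be the empirical version of $\Sigma_h$ on the fold, and put $T=I+n\hat\Sigma$. Given the later folds and the design, the regression noises $\xi_\tau$ are independent and centered, with variance at most $H^2$.

Write $\Delta=\hat Q_h-f_h$ and $\zeta=\frac nm\sum_\tau\xi_\tau\phi(z_h^\tau)$. Least-squares optimality gives $n\langle\Delta,\hat\Sigma\Delta\rangle\le2\langle\zeta,\Delta\rangle$. Since $\|\Delta\|\le2RH$, it follows that
$$\|T^{1/2}\Delta\|\le2RH+2\|T^{-1/2}\zeta\|.$$
The map $\Sigma\mapsto\operatorname{tr}(n\Sigma(I+n\Sigma)^{-1})$ is concave, so
$$\mathbb E\|T^{-1/2}\zeta\|^2\le H^2nd(n)/m\le H^2.$$

Let $\epsilon>\mathfrak M(n,\infty)$. On the event of Lemma C.2, inequality (1) gives $|\Delta|_h\le C\epsilon\|T^{1/2}\Delta\|$. Off that event, $|\Delta|_h\le4H$. Thus $\mathbb E|\Delta|_h\le CRH\epsilon+4H/m$. Lemma C.3 now gives
$$\mathfrak M(N,0)\le CRH^2\big(\mathfrak M(n,\infty)+1/n\big).\qquad∎$$

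### B.3 Proof of Theorem 4.2(b)

We analyze Algorithm 1. Let $\Pi_0$ be the set of policies that use only $\mathcal A_0$, and put
$$J_h(f)=\sup_{\pi\in\Pi_0}\mathbb E_\pi f(z_h),\qquad\|f\|_{(h)}=\max\{J_h(f),J_h(-f)\}.$$
Then $J_h$ is $1$-Lipschitz for $\|\cdot\|_{(h)}$, and
$$J_1(f)=\mathsf Mf(s_0),\qquad J_{h+1}(f)=J_h(\mathbb P_h\mathsf Mf).\tag{7}$$

**Step 1: a good seminorm exists.** Suppose the event of Lemma C.2 holds for $Z_h$. For every $j\ge0$, it implies
$$\|f\|_j\le\sqrt2\big(\|f\|+2^{-j}K^{-1/2}\|f(Z_h)\|_2\big).$$
Apply Proposition 4.1 with $\epsilon=2(\mathfrak M(n,\infty)+\omega(n))$. By the definition of $\omega$, there is a policy $\pi_0$ for which $Y_0=\epsilon^{-1}\mathbb E_{\pi_0}\phi(z_h)$ satisfies $|\langle Y_0,f\rangle|\le\|f\|_0$. Also,
$$\|f\|_{(h)}\le|f|_h+\epsilon|\langle Y_0,f\rangle|.$$

For $0\le j\le j_n$, Lemma C.1 gives random $w_j\in\mathbb R^N$ with
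$$\|w_j\|_2\le\sqrt2\,2^{-j}K^{-1/2},\qquad|\langle Y_j,f\rangle-\langle w_j,f(Z_h)\rangle|\le\sqrt2\|f\|.$$
A standard Gaussian has $L^q$ norm at most $\sqrt q$. By Jensen's inequality, the seminorm $u\mapsto\|\langle w_j,u\rangle\|_{L^{4^j}}$ therefore has Gaussian mean at most $\sqrt{2/K}$. Its radius obeys the same bound.

Sum these seminorms and divide by $C\log n$. By (2), we obtain a cheap $p_h^*$, depending only on $e$ and $Z_h$, with
$$\|f\|_{(h)}\le\beta\big(p_h^*(f(Z_h))+\|f\|\big)\quad\text{for all }f.\tag{8}$$
Off the event of Lemma C.2, set $p_h^*=0$.

**Step 2: the noise is small.** Both $p_h$ and $p_h^*$ are determined by the states and actions up to step $h$. Both always have cost at most $C\sqrt{k_0L/K}$. Conditionally on those states and actions, the next states are independent and the reward noise is standard Gaussian.

Let $\mathcal V=\{\operatorname{clip}_t\mathsf Mg:\|g\|\le1,\ 0\le t\le1\}$. Lemma C.4, Gaussian concentration and the hypothesis on $N$ give
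$$\sup_{V\in\mathcal V}p\big(V(S_{h+1})-(\mathbb P_hV)(Z_h)\big)\le\eta,\qquad p_h\big((\varepsilon_h^\tau)_\tau\big)\le\eta.\tag{9}$$
The first inequality is for $p\in\{p_h,p_h^*\}$ and $h<H$. With probability at least $1-4H/N$, both (8) and (9) hold at every step. We work on this event.

**Step 3: the forward pass learns good seminorms.** We prove by induction that
$$\|f\|_{(h)}\le B\big(p_h(f(Z_h))+\|f\|\big)\quad\text{for all }f.\tag{10}$$
Whenever (10) holds at step $j$, the triangle inequality gives
$$\|\operatorname{Fit}_j(u;t,\delta)-g\|_{(j)}\le2B(\delta+Rt)\quad\text{for every feasible }g.\tag{11}$$

Assume (10) at all steps before $h$. We first show that
$$|\hat J_h(f)-J_h(f)|\le\operatorname{err}_h(f)\quad\text{for all unit }f.\tag{12}$$
This is immediate for $h=1$.

For $h\ge2$, put $U=\mathsf Mf-V_h$. This function is a difference of two members of $\mathcal V$, is bounded by $1$, and vanishes on $S_h$. Hence (8) and (9), applied to $p_{h-1}^*$, give
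$$\|\mathbb P_{h-1}U\|_{(h-1)}\le\beta(2\eta+R)\le2R\beta.$$

Each $V_{j+1}$ is bounded by $t$. Moreover, $V_h\in\mathcal V$, and $V_{j+1}\in Rt\,\mathcal V$ for $j<h-1$. By (9) and Assumption 3.1, $\mathbb P_jV_{j+1}$ is therefore feasible in the fit that defines $g_j$. Telescoping with (7) and (11) yields
$$|\hat J_h(f)-J_h(f)|\le2R\beta+2B\eta+4HRBt=\operatorname{err}_h(f).$$
This proves (12).

By (8) and (12), $p_h^*$ satisfies (4), so the algorithm finds a seminorm $p_h'$ satisfying (4). Apply (4) and (12) to $\pm f$ and use homogeneity. We get
$$\frac{\|f\|_{(h)}}{6R\beta}\le p_h'(f(Z_h))+\|f\|+\Gamma\|f\|_{S_h}.\tag{13}$$

Bounding the last term by $\Gamma\|f\|$ would make the error grow exponentially with $h$. The sparse seminorm removes this term, as follows.

Fix $\pi\in\Pi_0$ and put $x=\mathbb E_\pi\phi(z_h)/(6R\beta)$. By (13) and Lemma C.1, $x=x_1+x_2$, where
$$|\langle x_1,f\rangle|\le p_h'(f(Z_h))+\|f\|,\qquad x_2\in\Gamma\operatorname{conv}\{\pm\phi(s_h^\tau,a):\tau\le N,\ a\in\mathcal A_0\}.$$
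We use Maurey's argument (Pisier, 1981). The average of $k_0$ independent draws from this convex combination has mean squared distance at most $\Gamma^2/k_0\le1$ from $x_2$. Choose a realization $y$ with $\|x_2-y\|\le1$.

Since $p_h^*$ and $p_h'$ are cheap, both $|\langle x,f\rangle|$ and $|\langle x_1,f\rangle|$ are at most $\|f\|+K^{-1/2}\|f(Z_h)\|_2$. For $x$, this uses (8). Thus $y=x-x_1-(x_2-y)$ satisfies (3), so it is one of the vectors that define $p_h^\circ$. Consequently,
$$|\langle x,f\rangle|\le|\langle x_1,f\rangle|+\|f\|+|\langle y,f\rangle|\le5\big(p_h(f(Z_h))+\|f\|\big).$$
Since $B=5\cdot6R\beta$, this is (10).

**Step 4: the backward pass.** We have $\hat V_{h+1}\in R(H-h)\mathcal V$. By (9), the target $f_h=r_h+\mathbb P_h\hat V_{h+1}$ is feasible in the fit that defines $\hat Q_h$. So (11) gives $\|\hat Q_h-f_h\|_{(h)}\le4BRH$. By Lemma C.3, the output is within $8BRH^2$ of every policy in $\Pi_0$.

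Since $\|Q_h^*\|\le RH$, rounding the optimal actions to $\mathcal A_0$ loses at most $RH^2n^{-1/2}$. The failure event contributes at most $8H^2/N$. Therefore
$$\mathfrak M(N,0)\le CR^2H^2\big(\mathfrak M(n,\infty)+\omega(n)\big)\log n.\qquad∎$$

### B.4 Proof of Theorem 4.4

In this proof, $\lesssim$ hides constants independent of $N$, and $N$ is large. Put $n=\lceil N^{\alpha'/\alpha}\rceil$ and $n'=\lceil n^{1+\gamma}\rceil$. Then $N/n$ grows as a power of $N$, and
$$n'^{-\alpha}\sqrt{n'/N}\lesssim n^{-\alpha}\le N^{-\alpha'}.\tag{14}$$
We use Proposition 4.1 at size $n$ for the bias, and at size $n'$ for the noise.

Take the folds and the operator $T$ from B.2. Put $c_{H+1}=0$ and $c_h=2(1+Rc_{h+1})$. Define ridge estimates
$$\hat Q_h=\frac nmT^{-1}\sum_\tau\phi(z_h^\tau)\big(r_h^\tau+\hat V_{h+1}(s_{h+1}^\tau)\big),\qquad\hat V_h=\operatorname{clip}_{c_h}\max_a\hat Q_h,$$
and output the greedy policy. The target $f_h=r_h+\mathbb P_h\hat V_{h+1}$ has norm at most $c_h/2$, and
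$$\hat Q_h=(I-T^{-1})f_h+\zeta_h,\qquad\zeta_h=\frac nmT^{-1}\sum_\tau\xi_\tau\phi(z_h^\tau).$$
Given the later folds and the design, $\langle y,\zeta_h\rangle$ is sub-Gaussian with parameter $\lesssim\sqrt{n/N}\,\|T^{-1/2}y\|$. As in B.2, $\mathbb E\|\zeta_h\|^2\lesssim nd(n)/N\lesssim n'/N$.

Put $\Delta_h=\max_a\hat Q_h-\hat V_h$. Lemma C.3, applied to the functions $\hat Q_h-\Delta_h$, gives
$$\operatorname{SubOpt}\le\sum_h\Big(|T^{-1}f_h|_h+|\zeta_h|_h+2\sup_\pi\mathbb E_\pi|\Delta_h(s_h)|\Big).$$
The events of Lemma C.2 fail with total probability $\lesssim1/N$. We bound the terms for step $h$ on the event for fold $h$.

*Bias.* By (1), $|T^{-1}f_h|_h\lesssim n^{-\alpha}\|T^{-1/2}f_h\|\lesssim n^{-\alpha}$.

*Noise.* Apply (2) at size $n'$. By Lemma C.1, $Y_j=Y_j'+Y_j''$ with $\|Y_j'\|\le1$ and $|\langle Y_j'',f\rangle|\le2^{-j}\sqrt{n'}\|f\|_{\nu_h}$. Hence $\|T^{-1/2}Y_j''\|\le2^{-j}\sqrt{2n'/n}$.

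It follows that $\langle Y_j'',\zeta_h\rangle$ is conditionally sub-Gaussian with parameter $\lesssim2^{-j}\sqrt{n'/N}$. Its $L^{4^j}$ norm is thus $\lesssim\sqrt{n'/N}$. By Jensen's inequality and (14), the expected contribution of $|\zeta_h|_h$ is $\lesssim N^{-\alpha'}\log N$.

*Clipping.* Fix an action $a_0$ and put $U(s)=(|\zeta_h(s,a_0)|-c_h/2)_+$. Since $\|(I-T^{-1})f_h\|\le c_h/2$,
$$|\Delta_h(s)|\le\max_a\zeta_h(s,a)-\min_a\zeta_h(s,a)+U(s).$$
Under any policy, the expectation of the maximum minus the minimum is at most $|\zeta_h|_h$.

The sub-Gaussian bound gives $\mathbb EU(s)^2\lesssim N^{-10}$, uniformly in $s$. This handles $h=1$. For $h\ge2$, fix a policy $\pi_0$ and apply (1) at size $n'$ to $\mathbb P_{h-1}U$. With Jensen's inequality, this gives
$$\sup_\pi\mathbb E_\pi U(s_h)\lesssim\mathbb E_{\pi_0}U(s_h)+n'^{-\alpha}\big(R\|\zeta_h\|+\sqrt{n'}\|U\|_{L^2(\nu_h)}\big).$$
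By (14), the right side has expectation $\lesssim N^{-\alpha'}$. ∎

### B.5 Proof of Proposition 5.1

Only two parts of the reward affect comparisons between policies. They are the coefficient $b$ of $\chi$ in $r_2$ and the coefficient $\theta$ of $\psi$ in $r_3$, and both have norm at most $1$. Up to a common constant, playing $1$ at the gate is worth $b+\mathbb E\langle\theta,\psi(S,a)\rangle$, and any other action is worth $0$. Suboptimality is $t$ times the loss from the gate, so it is always at most $Ct$.

*Part 1.* Put $q=1/n_0$ and $\mu_a=\langle\theta,u_a\rangle$. Define
$$\hat b=\frac1n\sum_\tau r_2^\tau\,\frac{\chi(z_2^\tau)-q}{q(1-q)},\qquad\hat\mu_a=\frac{n_0}{n(1-q)}\sum_\tau r_3^\tau\langle\psi(z_3^\tau),u_a\rangle.$$
The first estimator is unbiased for $b$, with variance at most $Cn_0/n$. Under $\nu_3$, the vector $\psi$ has mean zero and covariance $(1-q)I/n_0$, and $|\langle\psi,u_a\rangle|\le n_0^{-1/2}$. So $\hat\mu_a-\mu_a$ is centered and sub-Gaussian with parameter $C\sqrt{n_0/n}$.

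Planning with all these estimates loses at most $Ct\sqrt{n_0\log M/n}$ in expectation.

Alternatively, plan using only the actions $0$ and $v$ at menus. Estimation then costs $Ct\sqrt{n_0/n}$. Since fewer than $D$ indices have $\mu_a>\kappa$, the restriction costs at most
$$t\,\mathbb E\max_{a\in S\setminus\{v\}}(\mu_a)_+\le t(\kappa+D\cdot D^{-2})\le2t\kappa.$$

*Part 2.* Estimate $v$ by any index that lies in all observed menus, and run the algorithm that knows $v$. A given wrong index survives with probability $(1-q(1-D^{-2}))^N\le e^{-N/(2n_0)}$. A union bound proves the claim.

*Part 3.* We may give the learner labels on all $N$ trajectories. Draw $v$ uniformly, and set $r_1=r_2=0$ and $r_3=\frac12\langle u_v,\psi\rangle$. Let $\hat a$ be the action of the learned policy at a fresh menu. Action $v$ earns $1/2$ and every other action earns at most $1/4$. So the Bayes risk is at least $\frac t4\Pr(\hat a\ne v)$.

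Consider a reference law with zero mean rewards, in which every index enters a menu independently with probability $D^{-2}$. A planted menu has divergence $2\log D$ from a reference menu. A trajectory therefore has divergence at most $(2\log D+1/8)/n_0$ from the reference. Counting the fresh menu as well,
$$I(v;\hat a)\le3(N/n_0+1)\log D\le\tfrac14\log M.$$
Fano's inequality gives $\Pr(\hat a\ne v)\ge1/2$. ∎

### B.6 Proofs of Theorems 5.2 and 5.3

**Theorem 5.2.** For a large absolute constant $C_1$, take
$$M=2^\ell,\qquad t=1,\qquad n_0=D=\lceil C_1\ell/\epsilon^2\rceil,\qquad n=\lceil C_1D/\epsilon^2\rceil.$$
Then $\log D\asymp\log\ell$, and $\kappa$ and $\sqrt{n_0/n}$ are small multiples of $\epsilon$. Parts 1 and 2 of Proposition 5.1 give the upper bound. Part 3 gives the lower bound. ∎

**Theorem 5.3.** For every sufficiently large $i$, take the planted menu family with
$$n_0=2^i,\qquad t=n_0^{-\alpha},\qquad D=\lceil n_0^\gamma\rceil,\qquad M=\lceil\exp(D^{1-2\alpha})\rceil.$$
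Let $\mathcal F$ be the union of these families. They share $s_0$, the gate and the action set $\{0,1,2,\dots\}$, and they use disjoint copies of the menus and probes. Embedding each $\mathbb R^D$ in $\ell_2$ gives a single kernel. Any one trajectory reveals $i$.

Each component has effective dimension at most $2+D\min\{1,n/n_0\}\le2+2n^\gamma$.

*Known dynamics.* We have $\kappa\asymp D^{-\alpha}$. Use the three bounds of Proposition 5.1(1) in the ranges $n\le n_0$, $n_0\le n\le n_0D$ and $n\ge n_0D$, respectively. Up to constants, they give
$$n_0^{-\alpha},\qquad n_0^{-\alpha}\sqrt{n_0/n}+(n_0D)^{-\alpha},\qquad(n_0D)^{-\alpha}\sqrt{n_0D/n}.$$
Each is $O(n^{-\alpha})$ in its range. For the lower bound, choose the least $n_0\ge n$ and apply (1) to $f=\chi$ at step 2. Since $|\chi|_2=t$ and $\|\chi\|_0\le\sqrt3$, we get $\mathfrak M(n,\infty)=\Omega(n^{-\alpha})$.

*Finite unlabeled data.* Put $N=N_1+N_2$ and note that $n_0\log M\asymp n_0^{\alpha/\alpha'}$. Apply Proposition 5.1(3) to the first component that satisfies its condition. This gives the lower bound $\Omega((N\log N)^{-\alpha'})$. The lower bound $\Omega(N_1^{-\alpha})$ was shown above.

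For the upper bound, consider each component. If $N\ge2n_0\log(MN)$, Proposition 5.1(2) gives risk $O(N_1^{-\alpha}+1/N)$. Otherwise every policy has suboptimality $O(t)=O((N/\log N)^{-\alpha'})$. ∎

## C Auxiliary Lemmas

**Lemma C.1 (Splitting).** Let $q_1,q_2$ be continuous seminorms on $\mathcal H_k$, and suppose $|\langle x,\cdot\rangle|\le q_1+q_2$. Then $x=x_1+x_2$ with $|\langle x_i,\cdot\rangle|\le q_i$. Moreover, for a finite list of points $Z=(z_l)$:

- If $q_i(f)=b\|f(Z)\|_2$, then $\langle x_i,f\rangle=\langle w,f(Z)\rangle$ for some $w$ with $\|w\|_2\le b$.
- If $q_i(f)=b\max_l|f(z_l)|$, then $x_i\in b\operatorname{conv}\{\pm\phi(z_l)\}$.

*Proof.* By Hahn–Banach, extend the functional $(f,f)\mapsto\langle x,f\rangle$ to $\mathcal H_k^2$, dominated by $q_1(f_1)+q_2(f_2)$. For the last two claims, extend $f(Z)\mapsto\langle x_i,f\rangle$ to the whole coordinate space with the same norm. ∎

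**Lemma C.2 (Covariance comparison; Rudi et al., 2013, Lemma 3.6).** Let $\hat\Sigma$ be the empirical second-moment operator of $m\ge2$ i.i.d. vectors in the unit ball of a separable Hilbert space, and let $\Sigma=\mathbb E\hat\Sigma$. If $m\ge Cn\log m$, then $I+n\Sigma\preceq2(I+n\hat\Sigma)$ with probability at least $1-1/m$.

The cited result treats $\|\Sigma\|\ge1/n$. In the other case the conclusion is immediate.

**Lemma C.3 (Value difference; cf. Cai et al., 2020).** Let $\hat\pi$ be greedy for bounded functions $\hat Q_h$ over some action set. Let $\hat V_h$ be the corresponding maxima, with $\hat V_{H+1}=0$, and put $\delta_h=r_h+\mathbb P_h\hat V_{h+1}-\hat Q_h$. Every policy $\pi$ using that action set satisfies
$$V_1^\pi(s_0)-V_1^{\hat\pi}(s_0)\le\sum_h\big(\mathbb E_\pi\delta_h(z_h)-\mathbb E_{\hat\pi}\delta_h(z_h)\big).$$

*Proof.* Telescoping gives $V_1^\pi(s_0)-\hat V_1(s_0)\le\sum_h\mathbb E_\pi\delta_h(z_h)$, with equality for $\hat\pi$. Subtract the two relations. ∎

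**Lemma C.4 (Uniform noise bound).** Let $s_1,\dots,s_N$ be independent states, let $\mathcal V$ be as in B.3, and let $p$ be a fixed seminorm. With probability at least $1-1/N$,
$$\sup_{V\in\mathcal V}p\big((V(s_\tau)-\mathbb EV(s_\tau))_\tau\big)\le C\operatorname{cost}(p)\log N.$$

*Proof.* Write $p(u)=\sup_w\langle w,u\rangle$, over a set of vectors with $\|w\|_2\le\operatorname{rad}(p)$.

We use the functional Hoeffding inequality (Wainwright, 2019, Theorem 3.26). It concerns a supremum of sums of functions of independent variables, where in each sum the squared ranges of the terms total at most $\sigma^2$. The supremum exceeds its mean by $x$ with probability at most $e^{-x^2/(4\sigma^2)}$. Here $\sigma=2\operatorname{rad}(p)$, so it suffices to bound the mean.

By Gaussian symmetrization, the mean is at most $C\,\mathbb E\sup_Vp(\mathbf g\circ V(S))$. Here $V(S)=(V(s_\tau))_\tau$ and $\circ$ is the coordinatewise product. Condition on the states.

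We cover $\mathcal V$ by the perceptron argument of Zhang (2002). Given $\|g\|\le1$ and $\delta=2^{-l}$, start from $g'=0$. While $|(g-g')(s_\tau,a)|>\delta$ for some $\tau$ and some $a\in\mathcal A_0$, add $\pm\delta\phi(s_\tau,a)$ to $g'$, with the sign of the discrepancy. Each update lowers $\|g-g'\|^2$ by at least $\delta^2$, so there are at most $e^{L/\delta^2}$ possible outputs.

Rounding the clipping level to a multiple of $\delta$ now gives a $2\delta$-cover of $\{V(S):V\in\mathcal V\}$ in the maximum norm. The logarithm of its size is at most $CL4^l$.

Chain these covers from $0$, for $l\le\lceil\log_2N\rceil$. A link $\Delta$ at level $l$ has $\|\Delta\|_\infty\le C2^{-l}$. The contraction principle gives $\mathbb Ep(\mathbf g\circ\Delta)\le\|\Delta\|_\infty\mathbb Ep(\mathbf g)$. Also, $\mathbf g\mapsto p(\mathbf g\circ\Delta)$ is Lipschitz with constant $\|\Delta\|_\infty\operatorname{rad}(p)$. By Gaussian concentration, the expected maximum over the links at level $l$ is at most
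$$C2^{-l}\big(\mathbb Ep(\mathbf g)+2^l\sqrt L\operatorname{rad}(p)\big)\le C\operatorname{cost}(p).$$
The remainder after the last level contributes at most $2\operatorname{rad}(p)$. Summing over the levels finishes the proof. ∎

**Lemma C.5 (Menu vectors).** Vectors $u_1,\dots,u_M$ with the two properties in Section 5.1 exist.

*Proof.* Choose all signs independently and uniformly. Hoeffding's inequality gives $\Pr(\langle u_a,u_b\rangle>\kappa)\le M^{-4}$ for $a\ne b$.

If the second property fails, some $D$ of the vectors have a sum $X$ with $\|X\|_2>\kappa D$. For a fixed set of $D$ indices, $X$ has independent $1$-sub-Gaussian coordinates, so $\mathbb Ee^{\|X\|_2^2/4}\le2^{D/2}$. Hence $\Pr(\|X\|_2>\kappa D)\le2^{D/2}M^{-2D}$.

The total failure probability is at most $M^{-2}+(\sqrt2/M)^D<1$. ∎
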